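# Steepest-Descent Curves to Local Minima in Semialgebraic Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steepest-descent approach to bilevel programming moves along directions of fastest decrease, with the aim of stopping at a local minimum. We prove that this can be done along a curve whenever the data are semialgebraic, the upper level function is continuous, the induced region is closed, and its level sets are bounded. From every feasible point, there is a curve of finite length that follows a Euclidean steepest-descent direction at each point and ends at a local minimum. No convexity, constraint qualification, or nondegeneracy is required. The result holds for every lower semicontinuous globally subanalytic function with bounded level sets. It establishes the existence of true steepest-descent curves predicted by a conjecture of Drusvyatskiy, Ioffe, and Lewis. The projection scheme that they proposed for this purpose is shown to fail, and is replaced by a sequence of direction-finding subproblems of increasing order.

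**Key Words.** Bilevel programming, steepest descent, curves of maximal slope, semialgebraic functions, sweeping process.

## 1. Introduction

We consider the bilevel program

$$
\text{(BP)}\qquad \min_{x,y}\ F(x,y),\qquad \text{s.t.}\quad g(x,y)\le 0,\quad y\in\operatorname{argmin}\{f(x,y): h(x,y)\le 0\},
$$

with $x\in\mathbb R^n$ and $y\in\mathbb R^m$. Its feasible set is the induced region IR, and its reduced objective is

$$
\Phi(x)=\inf\{F(x,y):(x,y)\in \mathrm{IR}\}. \tag{1}
$$

Savard and Gauvin (Ref. 1) showed how to compute a direction of fastest decrease of $\Phi$ when the lower level problem is regular. Vicente, Savard, and Júdice (Ref. 2) combined these directions with exact stepsizes in order to reach a local minimum of a quadratic bilevel program. They left degeneracy and coupling constraints for future work, and proved that recognizing a local minimum is NP-hard. Finding one is NP-hard as well (Ref. 3).

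These hardness results leave a more basic question unanswered: is there always a path of steepest descent that leads to a local minimum? Straight steps may jam (Ref. 4 and Example 2.1 below), so it is natural to update the direction continuously. But then the existence of the path is in doubt. The reduced objective of a polynomial bilevel program can be an arbitrary semialgebraic function (Ref. 5). Its slope need not be lower semicontinuous, and a limit of steepest-descent paths need not be steepest.

The theory of curves of maximal slope (Refs. 6–8) avoids this difficulty by assuming that the slope is lower semicontinuous, or by replacing it with its lower envelope. The resulting *near-steepest* curves may run along a ridge although a steeper direction is available. They may also stop at a critical point that is not a local minimum. Drusvyatskiy, Ioffe, and Lewis construct such curves by projecting onto successive level sets. They conjecture that, for semialgebraic functions, this construction gives true steepest-descent curves (Ref. 8, Remark 3.8). To our knowledge, the existence of such curves has remained open even for Lipschitz semialgebraic functions.

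Several related results are known. The sweeping process by a Lipschitz family of closed sets has solutions if the Clarke normal cone is used (Refs. 9 and 10). Quasiconvex functions admit descent trajectories that bypass nonminimizing critical points (Ref. 11). Bounded definable descent trajectories have finite length (Refs. 12 and 13). For differentiable functions, Ref. 14 studies invariant curves through singular points of analytic gradients, and Refs. 15 and 16 prove that gradient trajectories do not oscillate.

In this paper, we answer the question for every lower semicontinuous globally subanalytic function with a bounded level set. From each point of that set, a true steepest-descent curve of finite length leads to a local minimum. The result applies to problem BP when its data are semialgebraic, $F$ is continuous, IR is closed, and the level sets of $F$ on IR are bounded. Degenerate points, coupling constraints, and nonconvex lower level problems are all allowed. It is an existence theorem, and no bound on computational effort is claimed.

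The proof does not let a stepsize tend to zero. Instead, the first direction-finding subproblem is followed by further ones, each solved globally and each producing one term of a fractional power series. We prove that the exponents tend to infinity and that finitely many terms suffice to select a steepest-descent arc.

Section 2 contains the definitions and the main theorem. The subproblems are studied in Section 3, and the curves are constructed in Section 4. Section 5 gives a counterexample to the conjecture of Ref. 8 in its literal form. Open questions are collected in the last section.

## 2. Problem Definition and Properties

Throughout, $|\cdot|$ is the Euclidean norm. A set or function is called *tame* if it is globally subanalytic. Semialgebraic sets are tame, and the reader may substitute this word everywhere. For $Z\subset\mathbb R\times\mathbb R^D$, we write $Z_t=\{z:(t,z)\in Z\}$ and $\partial Z=\operatorname{cl}Z\setminus Z$. We use the following standard facts (Refs. 17 and 18).

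**(T1)** Sets defined from tame sets by first-order formulas are tame. A tame set-valued map with nonempty values has a tame selection.

**(T2)** A tame real function of one variable is piecewise analytic and monotone. For small $t>0$, it is the sum of a convergent Puiseux series $\sum_{i\ge i_0}c_it^{i/d}$, which can be differentiated termwise. Its order, denoted by $\operatorname{ord}$, is the least exponent with a nonzero coefficient, and $\operatorname{ord}0=\infty$.

**(T3)** Given finitely many tame sets and functions, the space has a finite partition into analytic cells, compatible with the sets, on which the functions are analytic. Moreover, $\dim\partial Z<\dim Z$ for nonempty tame $Z$.

**(T4)** If $Z$ is tame, then $(\operatorname{cl}Z)_t=\operatorname{cl}(Z_t)$ for all but finitely many $t$.

From now on, $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is any lower semicontinuous function.

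**Definition 2.1.** The slope of $\Phi$ at $x\in\operatorname{dom}\Phi$ is

$$
|\nabla\Phi|(x)=\limsup_{w\to x,\ w\ne x}\frac{\max\{\Phi(x)-\Phi(w),0\}}{|w-x|}.
$$

A vector $v$ is a proximal subgradient at $x$ if, for some $C$ and all $w$ near $x$,

$$
\Phi(w)\ge\Phi(x)+\langle v,w-x\rangle-C|w-x|^2 .
$$

In that case, $|\nabla\Phi|(x)\le|v|$.

**Definition 2.2.** A 1-Lipschitz curve $\gamma:[0,\ell]\to\operatorname{dom}\Phi$ is a steepest-descent curve if $\Phi\circ\gamma$ is strictly decreasing and the following conditions hold for every $s\in[0,\ell)$.

(i) The curve has a right derivative of norm one at $s$, and the right derivative of $\Phi\circ\gamma$ at $s$ equals $-|\nabla\Phi|(\gamma(s))\in[-\infty,0]$.

(ii) The function $|\nabla\Phi|\circ\gamma$, with values in $[0,\infty]$, is right-continuous at $s$.

(iii) On some interval $(s,s+\delta)$, both $\gamma$ and $\Phi\circ\gamma$ are analytic, the slope is positive, and $-|\nabla\Phi|(\gamma)\,\gamma'$ is a proximal subgradient at $\gamma$.

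This is stronger than the definition in Ref. 8, which only asks that the rate of decrease equal the slope almost everywhere. Suppose that $\Phi$ is locally Lipschitz and tame. By (i), the right derivative of $\gamma$ then minimizes the directional derivative $\Phi'(\gamma(s);z)$ over $|z|\le1$. This is the direction-finding problem of Refs. 1 and 2, with the Euclidean ball in place of the box.

**Theorem 2.1.** Let $\Phi$ be lower semicontinuous and tame. Let $x_0\in\operatorname{dom}\Phi$, and suppose that $L=\{x:\Phi(x)\le\Phi(x_0)\}$ is bounded. Then, there is a steepest-descent curve of finite length that starts at $x_0$ and ends at a local minimum of $\Phi$.

The proof is completed in Section 4. We first record what the theorem says about bilevel programs.

**Corollary 2.1.** Let $F,f,g,h$ be tame and $F$ continuous. Suppose that IR is closed and that the level sets of $F$ on IR are bounded.

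(i) From every point of IR, a steepest-descent curve of $F|_{\mathrm{IR}}$ leads to a local minimum of problem BP.

(ii) From every $x_0\in\operatorname{dom}\Phi$, a steepest-descent curve of the reduced objective (1) leads to a point $\bar x$ such that $(\bar x,\bar y)$ is a local minimum of problem BP whenever $\bar y$ attains the infimum in (1).

**Proof.** The set IR is tame by (T1), and the level sets of $F$ on IR are compact. For (i), apply Theorem 2.1 to $F$ extended by $+\infty$ outside IR. For (ii), the infimum in (1) is attained when finite, so the level sets of $\Phi$ are projections of compact sets. Hence, Theorem 2.1 applies to $\Phi$. Finally, $F(x,y)\ge\Phi(x)\ge\Phi(\bar x)=F(\bar x,\bar y)$ for all $(x,y)\in\mathrm{IR}$ with $x$ near $\bar x$. □

These assumptions hold for the strictly convex quadratic programs of Ref. 2, whether or not they are degenerate. They continue to hold if polynomial upper level constraints in $x$ and $y$ are added. The next two examples show why curves and tameness are needed.

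**Example 2.1.** Consider the problem

$$
\begin{aligned}
\min_{x\ge0,\,y}\quad&\tfrac12x_1^2+\tfrac12(x_2-1)^2+\tfrac12|y|^2,\\
\text{s.t.}\quad&y\in\operatorname{argmin}\{\tfrac12|y|^2+y_1(x_1-2x_2+1)+y_2(x_1+2x_2-3):y\ge0\}.
\end{aligned}
$$

At $x^k=(1+3^{-k},\,1+(-3)^{-k}/2)$, we have $y=0$, and the box-normalized steepest-descent direction is $(-1,(-1)^{k+1})$. A lower level multiplier vanishes at the stepsize $2\cdot3^{-k-1}$, before the line minimum is reached. So, the stepsize rule of Ref. 2 gives $x^{k+1}$. The iterates converge to $(1,1)$, where $\nabla\Phi=(1,0)$.

**Example 2.2.** Let $\Phi(x)=-x_1+\psi(x_2)$, where $\psi(r)=r\sin\log|r|$ and $\psi(0)=0$. This function is Lipschitz but not tame. Off the axis $x_2=0$, a steepest-descent curve follows $-\nabla\Phi$, so $\psi(x_2)$ does not increase. Since $\psi$ takes positive values arbitrarily close to zero on both sides, a curve starting at the origin cannot leave the axis. Along the axis, the rate of decrease is at most 1 and the slope is $\sqrt2$. Thus, no steepest-descent curve leaves the origin, even in the sense of Ref. 8.

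## 3. Direction-Finding Algorithm of Increasing Order

In this section and in Section 4.1, $S\subset(0,1)\times\mathbb R^n$ is a tame set with closed fibers such that

$$
0<\operatorname{dist}(0,S_t)\to0,\qquad t\downarrow0.
$$

Later, $S_t$ will be a level set of $\Phi$. Statements involving $t$ are meant for all sufficiently small $t>0$. The threshold, and the constants in $O(\cdot)$, may depend on the indices involved. By (T4), we may assume that $S$ is closed in a strip $(0,\epsilon)\times\mathbb R^n$.

### 3.1. Subproblems

Let $p(t)$ be a finite sum of terms $at^\beta$, with $a\in\mathbb R^n$ and $\beta$ positive and rational. For real $\alpha>0$, consider

$$
(\mathrm{DF}(p,\alpha))\qquad\min_w\ \langle tp'(t),w-p(t)\rangle+(\alpha/2)|w-p(t)|^2,\qquad\text{s.t.}\quad w\in S_t .
$$

Its minimizers are the points of $S_t$ nearest to $p-tp'/\alpha$. By a *solution*, we mean a tame curve $q(t)$ of minimizers. One exists by (T1). Define

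$$
A(p)=\{\alpha>0:\ \operatorname{ord}(q-p)>\alpha\ \text{for some solution $q$ of }\mathrm{DF}(p,\alpha)\}.
$$

**Lemma 3.1.** Suppose that $A(p)\ne\emptyset$.

(i) If $\alpha\in A(p)$, then all numbers slightly larger than $\alpha$ belong to $A(p)$.

(ii) Let $\beta=\sup A(p)$ be finite, and let $q$ solve $\mathrm{DF}(p,\beta)$. Then, $q=p+at^\beta+o(t^\beta)$ with $a\ne0$ and $\beta$ rational. Furthermore, $q$ solves $\mathrm{DF}(p+at^\beta,\beta)$, and $\beta\in A(p+at^\beta)$.

**Proof.** Let $q$ and $\tilde q$ be solutions for the parameters $\alpha<\tilde\alpha$. Adding their optimality inequalities gives

$$
|\tilde q-p|\le|q-p|.
$$

This proves (i). In (ii), we have $\beta\notin A(p)$ by (i), so $\operatorname{ord}(q-p)\le\beta$. The reverse inequality follows by comparing $q$ with the solutions for $\alpha\in A(p)$, $\alpha\uparrow\beta$. Finally, the point $p-tp'/\beta$ does not change when $at^\beta$ is added to $p$. □

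The lemma suggests the following procedure.

**Initial Step.** Set $p_{-1}=0$ and $j=0$.

**General Step.**

(i) If $A(p_{j-1})$ is bounded, let $\beta_j$ be its supremum. Let $q_j$ solve $\mathrm{DF}(p_{j-1},\beta_j)$, and let $a_j$ be the leading coefficient of $q_j-p_{j-1}$.

(ii) Otherwise, choose a rational $\beta_j\in A(p_{j-1})$ with $\beta_j\ge\beta_{j-1}+1$. Let $q_j$ be a solution of $\mathrm{DF}(p_{j-1},\beta_j)$ with $\operatorname{ord}(q_j-p_{j-1})>\beta_j$, and set $a_j=0$.

Set $p_j=p_{j-1}+a_jt^{\beta_j}$, increase $j$ by one, and repeat.

For $p=0$, the solutions are the points of $S_t$ nearest to the origin. Therefore, $A(0)=(0,\beta_0)$ and

$$
\operatorname{dist}(0,S_t)=|a_0|t^{\beta_0}+o(t^{\beta_0}),\qquad a_0\neq 0. \tag{2}
$$

By Lemma 3.1, the procedure is well defined, the exponents increase strictly, and $q_j$ solves $\mathrm{DF}(p_j,\beta_j)$. Put $u_j=tp_j'+\beta_j(q_j-p_j)$. Then,

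$$
q_j=p_j+o(t^{\beta_j}),\qquad u_j=tp_j'+o(t^{\beta_j}), \tag{3}
$$

and the optimality of $q_j$ reads

$$
\langle u_j,w-q_j\rangle+(\beta_j/2)|w-q_j|^2\ge0,\qquad\text{for all }w\in S_t. \tag{4}
$$

### 3.2. Carriers

We need a geometric tool that will be applied to two different series. Let

$$
P_j=\sum_{i\le j}b_it^{\beta_i},\qquad b_i\in\mathbb R^D,
$$

where the positive rational exponents increase strictly to a limit $\beta^*\le\infty$.

An *approximant* of index $j$ in a tame set $Z$ is a tame curve $z_j(t)\in Z_t$ with $z_j-P_j=o(t^{\beta_j})$. It is also an approximant of every smaller index. We say that $Z$ is *near* the series if it contains approximants of all indices. If a finite union of tame sets is near the series, then so is one of its members.

**Definition 3.1.** Let $\Gamma$ be a tame set, closed in $(0,\epsilon)\times\mathbb R^D$ and near the series. A carrier is a tame subset of $\Gamma$ that is near the series and has the least possible dimension.

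Every finite tame partition of a carrier has a part that is again a carrier.

**Lemma 3.2.** There is a carrier that, after a permutation of the last $D$ coordinates, has the form

$$
Z=\{(t,\xi,G(t,\xi)):(t,\xi)\in U\},
$$

where $U\subset\mathbb R\times\mathbb R^k$ is open, $G$ is analytic, and $D_\xi G$ is bounded. Moreover, there is a rational $\theta\in(0,\beta^*)$ such that every approximant $z_j=(\xi_j,G(t,\xi_j))$ of large index has these properties:

(a) $\operatorname{dist}(z_j,(\partial Z)_t)\ge t^\theta$;

(b) the ball of radius $t^\theta$ about $\xi_j$ lies in $U_t$, and $\|D_\xi^2G\|\le t^{-\theta}$ on that ball.

**Proof.** Start with a carrier that is an analytic cell, with fibers of dimension $k$. Every $k$-dimensional subspace is a graph, with bounded slope, over some $k$ coordinates. Partitioning according to these coordinates, we obtain a carrier on which one choice works for all tangent spaces of the fibers. Its projection onto $t$ and these $k$ coordinates has finite fibers. By (T3), it splits into finitely many analytic graphs over cells, and one of them is a carrier. By minimality of the dimension, the base $U$ of this graph is open.

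Let $\psi$ be an entry of $D_\xi G$. Refine $U$ so that one partial derivative $\partial_l\psi$, taken with respect to $\xi$, has the largest modulus throughout, and so that $\partial_l\psi$ and $\partial_l^2\psi$ have constant signs. Suppose that the ball of radius $R$ about $\xi$ lies in $U_t$. On the $l$th coordinate segment through $\xi$, the function $|\partial_l\psi|$ is monotone. Integrating over the half of the segment on which it is larger gives

$$
R\,|\partial_l\psi(t,\xi)|\le2\sup|\psi|.
$$

After doing this for all entries, we have

$$
\|D_\xi^2G(t,\xi)\|\le C/\operatorname{dist}(\xi,\mathbb R^k\setminus U_t). \tag{5}
$$

For small $t$, the set $\partial Z$ lies in $\Gamma$. It has smaller dimension than $Z$, so it contains no approximant of some index $j_0$. By (T1) and (T2), there is $c>0$ with

$$
\operatorname{dist}(z_j,(\partial Z)_t)\ge ct^{\beta_{j_0}},\qquad j\ge j_0 .
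$$

Now, follow the segment from $\xi_j$ to a nearest point outside $U_t$, if there is one. Since $D_\xi G$ is bounded, the lift of this segment to $Z_t$ has comparable length and ends in $(\partial Z)_t$. Hence, $\operatorname{dist}(\xi_j,\mathbb R^k\setminus U_t)\ge c't^{\beta_{j_0}}$. Together with (5), this gives (a) and (b) for $\theta=\beta_{j_0+1}$. □

Derivative bounds of the type (5) are taken from Ref. 19. Graph coverings of this kind are also used in Ref. 15.

If a tame subset of $Z$ is near the series, then it contains a carrier that is the graph of $G$ over a smaller open set. Property (a) holds for this carrier too, possibly with a larger $\theta$. We call this operation *shrinking* $Z$.

### 3.3. Growth of the Exponents

The next theorem shows that the procedure cannot stall at a finite order. It is analogous to a theorem of Grigoriev and Singer on series solutions of algebraic differential equations (Ref. 20).

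**Theorem 3.1.** The exponents generated by the procedure tend to infinity.

**Proof.** Suppose that $\beta_j\uparrow\beta^*<\infty$. If case (ii) of the general step occurs once, it occurs from then on, and the exponents are unbounded. So, it never occurs, and $a_j\ne0$ for all $j$. Define

$$
\Gamma_t=\{(q,u):q\in S_t,\ \langle u,w-q\rangle+(\beta^*/2)|w-q|^2\ge0\ \text{for all }w\in S_t\}.
$$

These sets are closed, so by (T4) the tame set $\Gamma$ is closed in some strip. Adding the defining inequalities of two points of $\Gamma_t$ gives

$$
\langle u-\tilde u,q-\tilde q\rangle\le\beta^*|q-\tilde q|^2. \tag{6}
$$

By (3) and (4), $\Gamma$ is near the series with coefficients

$$
b_i=(a_i,\beta_ia_i)\in\mathbb R^{2n}.
$$

Take $Z$, $G$, $\theta$ from Lemma 3.2, and choose approximants $z_j$ in $Z$.

Fix a large index $j_1$ with $\beta_{j_1}>\theta$. The bounded tame function $D_\xi G(t,\xi_{j_1}(t))$ tends to a matrix $H$, at a rate given by a positive power of $t$. By (b), there is $\sigma>0$ such that

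$$
D_\xi G(t,\xi)=H+O(t^\sigma),\qquad\text{for }|\xi-\xi_{j_1}|\le t^{\beta_{j_1}}.
$$

Let $T\subset\mathbb R^{2n}$ be the graph of $H$. For $i>j\ge j_1$, we have $z_i-z_j=o(t^{\beta_j})$, and therefore

$$
\operatorname{dist}(z_i-z_j,T)=O(t^{\beta_j+\sigma}).
$$

Fix $j$ with $\beta_j+\sigma>\beta^*$. Then, every Puiseux coefficient of $z_i-z_j$ with exponent below $\beta^*$ belongs to $T$. The coefficient of $t^{\beta_i}$ in $z_i$ is $b_i$, whereas $z_j$ has only finitely many terms with exponent below $\beta^*$. Consequently,

$$
(a_i,\beta_ia_i)\in T,\qquad\text{for all large }i. \tag{7}
$$

On the other hand, $T$ is a limit of tangent spaces of the sets $Z_t\subset\Gamma_t$. By (6), every $(q,u)\in T$ satisfies $\langle u,q\rangle\le\beta^*|q|^2$. So, the linear map

$$
\mathbb R^n\to\mathbb R^{2n}/T,\qquad a\mapsto(a,\beta a)+T,
$$

is injective for $\beta>\beta^*$. Its matrix is affine in $\beta$, and some $n\times n$ minor is a nonzero polynomial in $\beta$. Hence, it is injective for all but at most $n$ values of $\beta$. This contradicts (7). □

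## 4. Construction of Steepest-Descent Curves

### 4.1. From the Series to an Arc

The series $\sum a_jt^{\beta_j}$ need not be known to converge, and the constants $\beta_j$ in (4) are unbounded. Nevertheless, there is an actual curve that satisfies (4) with a fixed constant. In other words, the sweeping process by $S_t$ has a local solution with *proximal* normals.

**Theorem 4.1.** There exist $\epsilon,N>0$ and an analytic curve $x:(0,\epsilon)\to\mathbb R^n$, with $x(t)\in S_t$ and $x(0+)=0$, such that

$$
\langle tx'(t),w-x(t)\rangle+(N/2)|w-x(t)|^2\ge0,\qquad\text{for all }w\in S_t, \tag{8}
$$

$$
x'(t)=\beta_0a_0t^{\beta_0-1}+o(t^{\beta_0-1}). \tag{9}
$$

**Proof.** By (3), $S$ is near the series with partial sums $p_j$, and $\beta^*=\infty$ by Theorem 3.1. Take a carrier $Z\subset S$ as in Lemma 3.2.

For $(t,x)\in Z$, let $X(t,x)$ be the unique vector normal to $Z_t$ such that $(1,X)$ is tangent to $Z$. This vector field is analytic and tame, and it is unaffected by shrinking. For any differentiable curve $z(t)\in Z_t$, the vector $X(t,z)$ is the normal component of $z'$.

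**Step 1: Approximants nearly follow $X$.** Let $z_j$ be any approximant of large index. Let $e$ be a unit tangent vector to $Z_t$ at $z_j$, and put $r=t^{\beta_j/2}$. By (b), there is a point

$$
w=z_j+re+O(t^{-\theta}r^2)\in Z_t .
$$

Insert it in (4). Since $z_j-q_j=o(r^2)$ and $u_j$ is bounded, we obtain

$$
\langle u_j,e\rangle\ge-O(t^{-\theta}r),
$$

uniformly in $e$. Also, $tz_j'-u_j=o(t^{\beta_j})$, by (3) and termwise differentiation. This bounds the tangential component of $tz_j'$, and gives

$$
tz_j'-tX(t,z_j)=O(t^{\beta_j/2-\theta}). \tag{10}
$$

In particular, for each fixed $i$ and all large $j$,

$$
z_j-q_i=o(t^{\beta_i}),\qquad tX(t,z_j)-u_i=o(t^{\beta_i}). \tag{11}
$$

**Step 2: A fixed constant works on a carrier.** For $(t,x)\in Z$ and $r>0$, let $\kappa_r(t,x)$ be the least $\kappa\ge0$ such that

$$
\langle tX(t,x),w-x\rangle+(\kappa/2)|w-x|^2\ge0,\qquad\text{for all }w\in S_t\text{ with }|w-x|\ge r.
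$$

As $r\downarrow0$, these numbers increase to a limit $\kappa_0(t,x)\le\infty$.

Substitute (11) in inequality (4) of index $i$. If $|w-z_j|\ge t^{\beta_i/2}$, all the error terms are $o(1)|w-z_j|^2$, uniformly in $w$. Thus, for each fixed $i$ and all large $j$,

$$
\kappa_r(t,z_j)\le\beta_i+1,\qquad\text{for }r\ge t^{\beta_i/2}. \tag{12}
$$

By (T1), there is a tame function $\rho>0$ on $Z$ such that

$$
\kappa_{\rho(t,x)}(t,x)\ge\min\{\kappa_0(t,x)-1,\ 1/t\}. \tag{13}
$$

Shrink $Z$ so that $\rho$ is continuous, and let $\theta'$ be the exponent in (a) for the new carrier. The set

$$
\{x\in Z_t:|x|\le1,\ \operatorname{dist}(x,(\partial Z)_t)\ge t^{\theta'}\}
$$

is compact and contains every approximant of large index. The minimum of $\rho$ on it is a positive tame function of $t$. By (T2), it is at least $t^\mu$ for some $\mu$, and $\mu$ does not depend on $j$.

Choose $i$ with $\beta_i\ge2\mu$, and set $N=\beta_i+2$. From (12) and (13), we get $\kappa_0(t,z_j)\le N$ for all large $j$. So, the set where $\kappa_0\le N$ is near the series. Shrinking $Z$ again, we may assume that

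$$
\langle tX(t,x),w-x\rangle+(N/2)|w-x|^2\ge0,\qquad(t,x)\in Z,\ w\in S_t. \tag{14}
$$

Fix a rational $\nu\in(\beta_0,\beta_1)$. By (11) with $i=1$, we may also assume that

$$
|tX(t,x)-\beta_0a_0t^{\beta_0}|\le t^\nu,\qquad(t,x)\in Z. \tag{15}
$$

**Step 3: An integral curve leaves the origin.** Adding (14) at two points of $Z_t$ gives

$$
\langle X(t,x)-X(t,\tilde x),x-\tilde x\rangle\le(N/t)|x-\tilde x|^2. \tag{16}
$$

Let $\theta''$ be the exponent in (a) for the final carrier, and take $M>\max\{N+1,\theta''\}$. By (10), there are an approximant $z$ in $Z$ and $\epsilon\in(0,1)$ such that, on $(0,\epsilon]$,

$$
|z'-X(t,z)|\le t^{M-1},\qquad\operatorname{dist}(z,(\partial Z)_t)>t^M .
$$

For $0<s<\epsilon$, let $x_s$ solve $x'=X(t,x)$ in $Z$, with $x_s(s)=z(s)$. By (16), the distance $d=|x_s-z|$ satisfies $d'\le Nd/t+t^{M-1}$ almost everywhere. Hence,

$$
|x_s(t)-z(t)|\le t^M/(M-N)\le t^M .
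$$

The solution therefore stays in a compact subset of $Z$ and exists on $[s,\epsilon]$. For $s'<s\le t$, inequality (16) also gives

$$
|x_{s'}(t)-x_s(t)|\le t^Ns^{M-N}.
$$

So, as $s\downarrow0$, these solutions converge to an integral curve $x$ in $Z$ with $|x-z|\le t^M$. This curve is analytic and tends to the origin. Properties (8) and (9) follow from (14) and (15). □

### 4.2. Leaving a Point That Is Not a Local Minimum

We now return to the function $\Phi$. The next theorem also covers points at which the slope is zero or infinite.

**Theorem 4.2.** Let $\Phi$ be lower semicontinuous and tame. If $x_0\in\operatorname{dom}\Phi$ is not a local minimum, then a steepest-descent curve of positive length starts at $x_0$.

**Proof.** Assume that $x_0=0$ and $\Phi(0)=0$, and set

$$
S_t=\{w:\Phi(w)\le-t\}.
$$

These sets are closed and exclude the origin. Their distance to the origin tends to zero, because it is not a local minimum. Let $x$ be the curve of Theorem 4.1. By (9), we may assume that $x'$ never vanishes.

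We first show that

$$
\Phi(x(t))=-t. \tag{17}
$$

Otherwise, $x(t)\in S_\tau$ for all $\tau$ slightly larger than $t$. Apply (8) at time $\tau$ with $w=x(t)$, divide by $\tau-t$, and let $\tau\downarrow t$. The result is $-t|x'(t)|^2\ge0$, a contradiction.

Next, fix $t$. We show that $v=-x'(t)/|x'(t)|^2$ is a proximal subgradient at $x(t)$. For $w$ near $x(t)$, put

$$
d=|w-x(t)|,\qquad\delta=\Phi(x(t))-\Phi(w).
$$

If $\delta\le-|v|d$, the required inequality is immediate. Otherwise, lower semicontinuity shows that $\delta$ is small when $d$ is small. Since $w\in S_{t+\delta}$, we can apply (8) at time $t+\delta$. Expanding $x$ and $x'$ about $t$ gives

$$
\delta|x'(t)|^2\le\langle x'(t),w-x(t)\rangle+C(d^2+\delta^2).
$$

This inequality and $\delta>-|v|d$ imply that $\delta=O(d)$. Hence,

$$
-\delta\ge\langle v,w-x(t)\rangle-C'd^2,
$$

as claimed. The slope at $x(t)$ is therefore at most $|v|$, and by (17) the curve attains this rate. Thus,

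$$
|\nabla\Phi|(x(t))=1/|x'(t)|. \tag{18}
$$

It remains to examine the initial point. If $w\to0$ with $t=-\Phi(w)>0$, then $t\to0$ and $|w|\ge\operatorname{dist}(0,S_t)$. Conversely, the nearest point of $S_t$ lowers $\Phi$ by at least $t$. Together with (2), this gives

$$
|\nabla\Phi|(0)=\lim_{t\downarrow0}\frac{t}{\operatorname{dist}(0,S_t)}=\lim_{t\downarrow0}\frac{t^{1-\beta_0}}{|a_0|}.
$$

By (9), the length of the curve up to time $t$ is $|a_0|t^{\beta_0}(1+o(1))$. After reparametrization by arc length, its right derivative at the origin is $a_0/|a_0|$, and its initial rate of decrease is the limit above. By (9) and (18), the slope along the curve tends to the same limit. All the conditions of Definition 2.2 thus hold on a closed initial segment. □

### 4.3. Reaching a Local Minimum

The following bound uses the length argument of Kurdyka (Ref. 12; see also Ref. 13). We include the proof, which is short for the slope of Definition 2.1.

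**Lemma 4.1.** Under the assumptions of Theorem 2.1, the lengths of the steepest-descent curves contained in $L$ have a common finite bound.

**Proof.** The set $L$ is compact, so $\Phi$ is bounded below on it. For $r\in[\min_L\Phi,\Phi(x_0)]$, define the tame function

$$
\omega(r)=\sup\{1/|\nabla\Phi|(w):\Phi(w)=r\}\in[0,\infty],
$$

with $\omega(r)=0$ if the level is empty.

We claim that $\int\omega<\infty$. If not, there are an interval and a finite tame function $\tilde\omega$ on it such that $0<\tilde\omega<\omega$ and $\int\tilde\omega=\infty$. Choose a tame curve $w(r)\in L$ with

$$
\Phi(w(r))=r,\qquad1/|\nabla\Phi|(w(r))>\tilde\omega(r).
$$

Wherever this curve is differentiable, the slope at $w(r)$ is at least $1/|w'(r)|$. So, $|w'|>\tilde\omega$, and the curve has infinite length. This is impossible, since its coordinates are bounded and piecewise monotone.

Now, let $\gamma:[0,\ell]\to L$ be a steepest-descent curve. Let $O$ be the union of the open intervals in Definition 2.2(iii). The intervals attached to distinct points of $[0,\ell)\setminus O$ are disjoint, so this set is countable. On $O$, we have

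$$
1\le\omega(\Phi(\gamma))\,|(\Phi\circ\gamma)'|.
$$

Since $\Phi\circ\gamma$ is strictly decreasing, a change of variables gives $\ell\le\int\omega$. □

**Proof of Theorem 2.1.** Order the steepest-descent curves starting at $x_0$ by extension. The curve of length zero is one of them. By Lemma 4.1, the union of a chain has finite length, so it has a limit point at its end. Lower semicontinuity shows that $\Phi$ remains strictly decreasing when this point is added. Thus, every chain has an upper bound, and there is a maximal curve.

The conditions of Definition 2.2 are preserved by concatenation. If the endpoint of the maximal curve were not a local minimum, Theorem 4.2 would extend the curve. This proves the theorem. □

The theorem also gives a gradient flow with the unrelaxed slope. Recall that a Fréchet subgradient is defined like a proximal one, with an error $o(|w-x|)$ in place of the quadratic term.

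**Corollary 4.1.** Under the assumptions of Theorem 2.1, there is a locally absolutely continuous curve $x:[0,\infty)\to L$, with $x(0)=x_0$, such that almost everywhere $-x'$ is a Fréchet subgradient of $\Phi$ at $x$ and $|x'|=|\nabla\Phi|(x)$.

**Proof.** Take $\gamma$ from Theorem 2.1, and put

$$
T(s)=\int_0^s\frac{d\sigma}{|\nabla\Phi|(\gamma(\sigma))},\qquad s_1=\sup\{s:T(s)<\infty\}.
$$

Since $T'>0$ almost everywhere, its inverse is locally absolutely continuous. By Definition 2.2(iii), $x=\gamma\circ T^{-1}$ has the required properties on $[0,T(s_1))$.

If $T(s_1)$ is finite, then the slope at $\gamma(s_1)$ is zero. This is clear if $s_1=\ell$, and follows from Definition 2.2(ii) otherwise. Zero is then a Fréchet subgradient at $\gamma(s_1)$, and we continue with the constant curve. □

## 5. Projection onto Level Sets Does Not Give Steepest Descent

The scheme of Ref. 8 fixes a small $\eta>0$ and an integer $k$. Starting from $x^0$, it takes $x^j$ to be a point nearest to $x^{j-1}$ in the set

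$$
\{x:\Phi(x)\le\Phi(x^0)-j\eta/k\},\qquad j=1,\dots,k.
$$

It then takes a limit of the resulting polygons as $k\to\infty$. We show that the discretization error can keep these polygons on the wrong side of a ridge.

Consider the bilevel program

$$
\begin{aligned}
\min_{x,y}\quad&-(x_2/x_1)(1+y/5),\\
\text{s.t.}\quad&|x-(1,0)|\le1/2,\\
&y\in\operatorname{argmin}\{y^2/2-(|x|^2-1)y:y\ge0\}.
\end{aligned}
$$

Its reduced objective is semialgebraic and Lipschitz on its domain, where

$$
\Phi(x)=-(x_2/x_1)\bigl[1+\max\{0,|x|^2-1\}/5\bigr].
$$

**Theorem 5.1.** For this function, for $x^0=(1,0)$, and for every $\eta\in(0,1/4]$, the points $x^j$ are uniquely determined. The polygons converge to an arc of the unit circle. At every interior point of this arc, its rate of decrease is strictly smaller than the slope.

**Proof.** Put

$$
t_j=j\eta/k,\qquad\vartheta_j=\arctan t_j,\qquad\Delta_j=\vartheta_j-\vartheta_{j-1},\qquad r_j=\prod_{i\le j}\cos\Delta_i .
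$$

The numbers $\Delta_j$ decrease, and $(15/16)t_j\le\vartheta_j\le1/4$. Using $\cos\Delta\le e^{-\Delta^2/2}$, we obtain

$$
1-r_j\ge\tfrac13\sum_{i\le j}\Delta_i^2\ge\tfrac13\Delta_j\vartheta_j. \tag{19}
$$

We prove by induction that $x^j$ has polar coordinates $(r_j,\vartheta_j)$. Let $z$ be the point with these coordinates. It is the foot of the perpendicular from $x^{j-1}$ to the ray of angle $\vartheta_j$, and $\Phi(z)=-t_j$. Let $B$ be the closed disk centered at $x^{j-1}$ whose boundary passes through $z$. Its radius is at most $\Delta_j$, it is tangent to the ray at $z$, and it lies in $\operatorname{dom}\Phi$. It suffices to show that $\Phi(w)>-t_j$ for all $w\in B\setminus\{z\}$.

Such a point has polar coordinates $(r,\vartheta_j-\varphi)$, with $\varphi>0$ and $r\le5/4$. The assertion is clear if $r\le1$. Suppose that $r=1+\rho$ with $\rho>0$. The distance from $w$ to the tangent line satisfies

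$$
r\sin\varphi\ge\frac{|w-z|^2}{2\Delta_j}\ge\frac{(\rho+1-r_j)^2}{2\Delta_j}\ge\frac{2\rho(1-r_j)}{\Delta_j}.
$$

By (19), $\varphi\ge(8/15)\rho\vartheta_j\ge\rho t_j/2$. Consequently,

$$
w_2/w_1=\tan(\vartheta_j-\varphi)\le t_j-\varphi\le t_j(1-\rho/2).
$$

Since $(r^2-1)/5\le\rho/2$, it follows that

$$
-\Phi(w)\le t_j(1-\rho/2)(1+\rho/2)<t_j .
$$

This completes the induction.

As $k\to\infty$, we have $1-r_j\le\sum_i\Delta_i^2/2\to0$ uniformly in $j$. So, the polygons converge to an arc of the unit circle. At the point of this arc where $x_2/x_1=t>0$, the rate of decrease along the circle is $1+t^2$. The rate of decrease in the outward radial direction is $2t/5$. The slope is therefore at least

$$
\bigl[(1+t^2)^2+4t^2/25\bigr]^{1/2}>1+t^2 .\qquad\square
$$

By Theorem 4.2, a true steepest-descent curve nevertheless starts at $(1,0)$.

## 6. Conclusions

We have proved that a lower semicontinuous tame function with bounded level sets can be followed by Euclidean steepest descent from any point of its domain to a local minimum. For semialgebraic bilevel programs with a continuous upper level function, a closed induced region, and bounded level sets, this gives a continuous-time form of the conclusion sought in Ref. 2. Neither the straight steps of that paper nor the projection scheme of Ref. 8 produces such a curve in general.

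Some limitations should be noted. The subproblems of Section 3 must be solved globally, so the construction is not an efficient algorithm. The curve consists of at most countably many analytic arcs, and we have not shown that their number is finite. The proof also depends on the Euclidean norm and on Puiseux expansions. We do not know whether Theorem 2.1 holds for the box norm of Refs. 1 and 2, or for functions definable in o-minimal structures that contain the exponential function.
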